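\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\I}[1]{\mathbf{1}\{#1\}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ch}{\widehat{\mathcal{C}}}
\newcommand{\Q}{\mathcal{Q}}

\begin{document}

\title{Tight Multi-class Bounds for the Majority Vote\\ with Imperfect Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A majority vote trained by self-learning often has to be evaluated on labels that are partly wrong. Feofanov, Devijver and Amini bounded its true error by a C-bound with imperfect labels, which can be vacuous even for a classifier that makes no mistake. In this paper, we improve both this bound and the rate at which it is estimated. First, we define a corrected bound that is never larger than theirs, needs no assumption on the mislabeling matrix, and reaches the true error when this matrix is invertible and votes are not tied. Then, as the main result, we prove a PAC-Bayesian theorem for it, in the inductive and the transductive settings. The remainder has no explicit dependence on the number of classes, and its complexity term keeps a fast rate in spite of the noise. A lower bound shows that the remainder is optimal up to an absolute constant. For perfect labels, the theorem extends the tight margin bound of Larsen and Schalburg from two classes to any number, and from finite hypothesis sets to the Kullback--Leibler complexity. We also treat a mislabeling matrix estimated from a small labeled set.
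\end{abstract}

\section{Introduction}

We study multi-class problems in which a few examples have trusted labels and many more have only imperfect ones, such as the pseudo-labels produced by self-learning. The aim is to certify the true error of a weighted majority vote whose weights may have been fitted to these same data.

\citet{FDA21,FDA24} addressed this question under the mislabeling model of \citet{Chi80}. Their C-bound with imperfect labels (CBIL) controls the true error by two weighted moments of the noisy margin, and they give a PAC-Bayesian theorem for its estimation. They leave the tightening of this guarantee as future work. It loses accuracy in three places. The population bound does not vanish for a perfect classifier, and already equals $1$ with two classes and $25\%$ of flipped labels. With $u$ pseudo-labeled examples, the complexity penalty has order $\sqrt{\KL/u}$ however small the error is. Finally, the penalty for estimating the mislabeling matrix from $l$ labeled examples is governed by the rarest of the $K$ classes, so it has order at least $\sqrt{K/l}$.

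We improve all three. Our empirical term $\Ch_\theta$ depends on a margin parameter $\theta$, and for suitable $\theta$ it is below the empirical CBIL on every sample. At a fixed confidence level, and for $L,\Lambda\le1$, the main theorem bounds the true error of the majority vote $B_Q$ by
\[
R(B_Q)\le L+O\Big(\sqrt{\Lambda L\ln\tfrac eL}+\Lambda\ln\tfrac e\Lambda\Big),\qquad
L=\Big[\Ch_\theta(Q)+O\Big(\frac{\sigma}{\sqrt u}\Big)\Big]_+,\quad
\Lambda=\frac{\kappa^2(\KL(Q)+1)}{\theta^2u}.
\]
Here $\kappa$ and $\sigma$ measure the noise, with $\kappa=1$ and $\sigma=0$ for perfect labels. The only slow term that the noise adds, $\sigma/\sqrt u$, involves neither the margin nor the divergence. We prove that the underlying deviation inequality is attained up to a constant. When the mislabeling matrix is estimated, the dependence on $K$ and $l$ becomes $1/\sqrt l+\sqrt{LK/l}+K/l$.

Section~\ref{sec:rel} reviews earlier results and Section~\ref{sec:frame} fixes the notation. Section~\ref{sec:pop} defines the corrected bound and compares it with CBIL. Section~\ref{sec:pac} contains the main theorem, its version with an estimated matrix, and the lower bound. Section~\ref{sec:concl} discusses limitations. The technical lemmas are proved in the appendix.

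\section{Related Work}
\label{sec:rel}

The C-bound is due to \citet{Lac07}, and its multi-class form to \citet{Lav17}. \citet{Mas20} gave a relaxation that is easier to estimate. \citet{Wu21} wrote the C-bound as a minimum of quadratic risks, and we use this representation in Theorem~\ref{thm:dom}. Numerically sharp certificates based on distributions over the vote weights were obtained by \citet{Big22} and \citet{Bas26}. All these works assume perfect labels.

Margin bounds for voting classifiers begin with \citet{Sch98}, who approximated a vote by sampling voters from it. \citet{Lan01} gave a PAC-Bayesian version, and \citet{Gao13} a refinement for small margin error. For two classes, perfect labels and a finite hypothesis set, \citet{LS25} matched the lower bound of \citet{Gro20} by combining voter sampling with a contraction inequality. This is the finite-sample result closest to ours, and we owe to it the idea of using the two tools together. Its proof relies on two facts: the law of the sampled margin depends only on the original margin, and the loss is monotone in the margin. The first fails for $K\ge3$, and the second fails for a loss corrected for noise. We replace them by a multi-level argument (Lemma~\ref{lem:loc}) based on the vector contraction inequality of \citet{Mau16}. Binary base classes of finite VC dimension are studied by \citet{HL25} and \citet{Hog26}. Their complexity measure is different, and our results do not contain theirs.

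Correcting a loss by an inverse of the mislabeling matrix is a standard idea \citep{Nat13,Pat17,vRW18}, and Section~\ref{sec:pop} is an elementary one-sided variant of it. \citet{vRW18} also study fast rates for the excess risk under a Bernstein condition, whereas we bound the error of every majority vote without such a condition. Fast rates for smooth losses go back to \citet{Sre10}, and our localization step follows \citet{BBM05}. To our knowledge, the C-bound of \citet{FDA21,FDA24} has not been improved before. We quote it in the formulation of the 2021 version.

\section{Framework and Definitions}
\label{sec:frame}

Let $\X\in\mathcal X$ be an input, $Y\in\mathcal Y=\{1,\dots,K\}$ its true label, and $\hat Y\in\mathcal Y$ its imperfect label. As in \citet{FDA21}, we assume that there is a \emph{mislabeling matrix} $\bP=(p_{j,c})$ with
\[
P(\hat Y=j\mid Y=c,\X=\x)=p_{j,c}.
\]
The triples $z_i=(\x_i,y_i,\hat y_i)$, $i=1,\dots,u$, are independent copies of $(\X,Y,\hat Y)$, and the $y_i$ are not observed. The average over this sample is written $\Eh$.

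Let $\mathcal H$ be a set of classifiers $h:\mathcal X\to\mathcal Y$ and $P_0$ a prior on it, both fixed before the sample is drawn. We take $\mathcal H$ countable, which by continuity reduces all suprema over posteriors below to countable ones. We consider posteriors $Q$ with finite divergence $\KL(Q):=\KL(Q\|P_0)$. The \emph{vote vector} $\vv_Q(\x)$ has coordinates $Q\{h:h(\x)=c\}$. The \emph{majority vote} $B_Q(\x)$ is a class with the largest vote. For $\vv$ in the probability simplex, the \emph{margin} is
\[
M(\vv,c):=v_c-\max_{j\ne c}v_j,\qquad M_Q(\x,c):=M(\vv_Q(\x),c).
\]
At most one class has a positive margin, and $M(\cdot,c)$ is $\sqrt2$-Lipschitz. Lipschitz constants always refer to the Euclidean norm. The \emph{generalization error} and the \emph{transductive error} are
\[
R(B_Q):=P(B_Q(\X)\ne Y),\qquad R_{\mathcal U}(B_Q):=\frac1u\sum_{i=1}^uP(Y\ne B_Q(\x_i)\mid\X=\x_i).
\]

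We use the truncated cubic loss and its complement,
\[
\varphi(t):=\min\{1,[1-t]_+^3\},\qquad g(t):=1-\varphi(t).
\]
The function $\varphi$ is non-increasing and $3$-Lipschitz, and $\I{t\le0}\le\varphi(t)\le(1-t)^2$. For $\theta>0$ and $z=(\x,y,\hat y)$, put
\[
\Phi_Q(z):=\varphi(M_Q(\x,y)/\theta),\qquad R_\theta(Q):=\E\Phi_Q\ge R(B_Q).
\]
If a class other than $y$ has a positive margin, then $\Phi_Q(z)=1$. Hence
\begin{equation}
\label{eq:others}
\sum_{c\ne y}g(M_Q(\x,c)/\theta)\le\Phi_Q(z).
\end{equation}
The symbol $\preceq$ denotes entrywise inequality, and $\lesssim$ denotes inequality up to an absolute constant factor.

\section{Corrected C-Bound with Imperfect Labels}
\label{sec:pop}

In this section, we define the quantity to be estimated and show that it improves on CBIL before any sampling effect is taken into account.

\subsection{Correction Matrices}

A real $K\times K$ matrix $\bW=(w_{c,j})$ is called \emph{admissible} if $\bW\bP\preceq\bI$. Admissible matrices exist for every $\bP$, and $\bP^{-1}$ is one of them when it exists. For any $\bW$, define
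\[
\ell_Q(z):=1-\sum_{c=1}^Kw_{c,\hat y}\,g(M_Q(\x,c)/\theta),\qquad
\C_\theta(Q):=\E\ell_Q,\qquad\Ch_\theta(Q):=\Eh\ell_Q.
\]
Only $c=B_Q(\x)$ contributes to the sum, and $\ell_Q$ does not involve the true label.

\begin{prop}
\label{prop:valid}
If $\bW$ is admissible, then $\E[\Phi_Q\mid\X]\le\E[\ell_Q\mid\X]$ for all $Q$ and $\theta>0$, with equality if $\bW=\bP^{-1}$. In particular, $R(B_Q)\le R_\theta(Q)\le\C_\theta(Q)$.
\end{prop}
\begin{proof}
We have $\E[w_{c,\hat Y}\mid\X,Y]=(\bW\bP)_{c,Y}\le\I{c=Y}$, with equality if $\bW=\bP^{-1}$. Multiply by $g(M_Q(\X,c)/\theta)\ge0$ and sum over $c$.
\end{proof}

\subsection{Comparison with CBIL}

Fix $\lambda\ge0$ and put $\alpha_c:=\lambda+p_{c,c}$, $\beta_c:=\max_{j\ne c}p_{c,j}$ and $\delta_c:=\alpha_c-\beta_c$. When all $\delta_c$ and $\mu_1$ are positive, the bound of \citet{FDA21} is
\begin{equation}
\label{eq:cbil}\tag{CBIL}
R(B_Q)\le\psi-\frac{\mu_1^2}{\mu_2},\qquad
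\psi:=\E\frac{\alpha_{B_Q(\X)}}{\delta_{B_Q(\X)}},\quad
\mu_n:=\E\frac{M_Q(\X,\hat Y)^n}{\delta_{B_Q(\X)}}.
\end{equation}
Their theorem is the case $\lambda=0$, and $\lambda>0$ gives their relaxed version.

\begin{thm}
\label{thm:dom}
Assume that all $\delta_c>0$. The matrix $\bW^\circ$ with entries $w^\circ_{c,j}:=(\I{j=c}-\beta_c)/\delta_c$ is admissible. With this matrix, if $\mu_1>0$, then
\[
\C_\theta(Q)\le\psi-\mu_1^2/\mu_2\qquad\text{for all }0<\theta\le\mu_2/\mu_1.
\]
The same holds on every sample when all expectations are replaced by $\Eh$.
\end{thm}
\begin{proof}
The columns of $\bP$ sum to one, so $(\bW^\circ\bP)_{c,y}=(p_{c,y}-\beta_c)/\delta_c\le\I{c=y}$.

Let $t=\mu_2/\mu_1$. Fix $z$, and write $b=B_Q(\x)$, $\hat M=M_Q(\x,\hat y)$ and $\gamma=g(M_Q(\x,b)/\theta)\in[0,1]$. Since $\theta\le t$,
\[
(1-\hat M/t)^2\ge\varphi(\hat M/t)\ge\varphi(\hat M/\theta)=1-\gamma\I{\hat y=b}.
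\]
Using $\beta_b\ge\gamma\beta_b$, we get
\[
\frac{(1-\hat M/t)^2-1+\alpha_b}{\delta_b}\ge1+\frac{\beta_b-\gamma\I{\hat y=b}}{\delta_b}\ge1-\gamma w^\circ_{b,\hat y}=\ell_Q(z).
\]
The mean of the left side is $\psi-2\mu_1/t+\mu_2/t^2=\psi-\mu_1^2/\mu_2$. The inequality is pointwise, so the argument also applies to $\Eh$.
\end{proof}

The gain can be as large as the whole range of the error. Take $K=2$, $p_{1,2}=p_{2,1}=\eta<1/2$ and $\lambda=0$, so that $\bW^\circ=\bP^{-1}$. Suppose that every voter in the support of $Q$ is always right. Then $\C_\theta(Q)=0$ for all $\theta\le1$. In contrast, \eqref{eq:cbil} equals $\frac{1-\eta}{1-2\eta}-(1-2\eta)$, which is $0.325$ for $\eta=0.1$ and $1$ for $\eta=0.25$.

The next proposition shows that the best admissible matrix extracts all the information in the noisy confusion matrix, even if $\bP$ is singular.

\begin{prop}
\label{prop:lp}
Suppose that the largest vote of $Q$ is almost surely unique, and let $\C_0(Q):=\lim_{\theta\to0}\C_\theta(Q)=1-\E w_{B_Q(\X),\hat Y}$. The minimum of $\C_0(Q)$ over admissible matrices equals the maximum of $R(B_Q)$ over all distributions with the same $\bP$, the same law of $\X$ and the same law of $(B_Q(\X),\hat Y)$. If $\bP$ is invertible, it equals the true error.
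\end{prop}
\begin{proof}
All these distributions give the same $\C_0(Q)$, so the minimum is at least the maximum by Proposition~\ref{prop:valid}. Let $\mathbf a_c$ have coordinates $P(B_Q(\X)=c,\hat Y=j)$, and let $\mathbf e_c$ be the $c$-th basis vector. The rows of $\bW$ can be optimized separately, and linear programming duality gives
\[
\max\{\langle\mathbf w,\mathbf a_c\rangle:\bP^\top\mathbf w\preceq\mathbf e_c\}=\min\{q_c:\bP\mathbf q=\mathbf a_c,\ \mathbf q\succeq0\}.
\]
The right-hand program is feasible, with $q_y=P(B_Q(\X)=c,Y=y)$, and every feasible $\mathbf q$ sums to $P(B_Q(\X)=c)$. When this probability is positive, normalize a minimizer and use it as the law of $Y$ given $\X=\x$ on $\{B_Q(\x)=c\}$. The resulting distribution meets the constraints, and its error is the minimum of $\C_0(Q)$. The last claim follows by taking $\bW=\bP^{-1}$.
\end{proof}

\section{PAC-Bayesian Theorem with Fast Rates}
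\label{sec:pac}

We now bound the error by $\Ch_\theta(Q)$, uniformly in $Q$ and in $\theta\in\Theta:=\{1,\frac12,\frac14,\dots\}$. For a matrix $\bW$ chosen independently of the sample and for $\epsilon\in(0,1)$, let
\[
\kappa:=\max\Big\{1,\max_{c,j}|w_{c,j}|\Big\},\qquad
\sigma^2:=\min\Big\{\kappa^2,\ \max_c\sum_jp_{j,c}(w_{c,j}-1)^2\Big\},
\]
\[
\Lambda:=\frac{\kappa^2(\KL(Q)+1)}{\theta^2u},\qquad\tau:=\frac{\kappa^2\ln(2/\epsilon)}u.
\]
For $\bW^\circ$ with $\lambda=0$, we have $\kappa\le1/\min_c\delta_c$. Let $\omega(r):=r\ln(e/r)$ on $(0,1]$, with $\omega(0):=0$ and $\omega(r):=r$ for $r>1$. The function $\omega$ is increasing, and $\omega(r)/r$ is non-increasing and at least one. Thus $\omega$ is subadditive, and $\omega(ar)\le a\omega(r)$ for $a\ge1$. The remainder of our bounds is
\[
\Delta(r):=\sqrt{\Lambda\,\omega(r)}+\sqrt{\tau r}+\omega(\Lambda)+\tau.
\]

\subsection{Inductive and Transductive Bounds}

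We start from a deviation inequality. Its proof compares $\ell_Q$ with the corrected loss of the hidden true label. This reference loss does not depend on $Q$, and the difference of the two losses vanishes wherever $B_Q$ is right with margin $\theta$.

\begin{prop}
\label{prop:dev}
There is an absolute constant $c_0$ such that for any $\bW$, with probability at least $1-\epsilon$, for all $Q$ and all $\theta\in\Theta$,
\begin{equation}
\label{eq:dev}
\C_\theta(Q)-\Ch_\theta(Q)\le\sigma\sqrt{\frac{2\ln(2/\epsilon)}u}+c_0\,\Delta(R_\theta(Q)).
\end{equation}
This also holds conditionally on $\x_1,\dots,\x_u$, if $\E f$ is read as $\frac1u\sum_i\E[f(z_i)\mid\x_i]$ in the definitions of $\C_\theta$ and $R_\theta$.
\end{prop}
\begin{proof}
The argument does not need the $z_i$ to be identically distributed, so it covers both cases. Write $\ell_Q(z)=(1-w_{y,\hat y})+F_Q(z)$, where
\[
F_Q(z):=w_{y,\hat y}\,\Phi_Q(z)-\sum_{c\ne y}w_{c,\hat y}\,g(M_Q(\x,c)/\theta).
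\]
By Eq.~\eqref{eq:others}, $|F_Q|\le2\kappa\Phi_Q$. Each $w_{y_i,\hat y_i}$ has variance at most $\sigma^2$. By Bernstein's inequality, with probability at least $1-\epsilon/2$,
\[
(\E-\Eh)(1-w_{y,\hat y})\le\sigma\sqrt{2\ln(2/\epsilon)/u}+\tau.
\]
It remains to bound $(\E-\Eh)F_Q$.

\emph{One class of posteriors.} Fix $\theta,r\in\Theta$ and $k\in\{1,2,4,\dots\}$. Put
\[
\Q:=\{Q:\KL(Q)\le k,\ R_\theta(Q)\le r\},\qquad D:=\frac{\kappa^2k\ln(e/r)}{\theta^2u},
\]
and suppose that $\Q$ is not empty. Let $\bar r:=\max\{r,\sup_{\Q}\Eh\Phi_Q\}\in[r,1]$, so that $\omega(\bar r)\le\bar r\ln(e/r)$. Lemma~\ref{lem:rad} applies to both $\Phi_Q$ and $F_Q$, with radius $\bar r$. Symmetrization and Jensen's inequality then give
\[
\E\sup_{\Q}(\Eh-\E)\Phi_Q\lesssim\sqrt{D\,\E\bar r},\qquad
\E\sup_{\Q}(\E-\Eh)F_Q\lesssim\sqrt{D\,\E\bar r}.
\]
Since $\bar r\le2r+\sup_{\Q}(\Eh-\E)\Phi_Q$, the first inequality implies $\E\bar r\lesssim r+D$. The second expectation is therefore $\lesssim\sqrt{rD}+D$. On $\Q$ we have $|F_Q|\le2\kappa$ and $\E F_Q^2\le4\kappa^2r$. By Lemma~\ref{lem:known}(ii), with probability at least $1-e^{-t}$,
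\[
\sup_{\Q}(\E-\Eh)F_Q\lesssim\sqrt{rD}+D+\kappa\sqrt{rt/u}+\kappa t/u.
\]
Choose $t=\ln(16k/(\epsilon\theta r))$. Then $\kappa^2t/u\lesssim D+\tau$, so
\begin{equation}
\label{eq:cell}
\sup_{\Q}(\E-\Eh)F_Q\lesssim\sqrt{rD}+\sqrt{r\tau}+D+\tau.
\end{equation}
The failure probabilities $\epsilon\theta r/(16k)$ sum to $\epsilon/2$ over all $(\theta,r,k)$.

\emph{All posteriors.} Given $Q$ and $\theta$, take the smallest grid values with $k\ge\KL(Q)+1$ and $r\ge\max\{R_\theta(Q),\min(\Lambda,1)\}$. Then $D\le2\Lambda\ln(e/r)\le2\omega(\Lambda)$ and $r\le2R_\theta(Q)+2\Lambda$. It follows that
\[
rD\le2\Lambda\omega(r)\le4\Lambda\omega(R_\theta(Q))+4\omega(\Lambda)^2,\qquad
\sqrt{r\tau}\lesssim\sqrt{\tau R_\theta(Q)}+\Lambda+\tau.
\]
So the right side of Eq.~\eqref{eq:cell} is $\lesssim\Delta(R_\theta(Q))$.
\end{proof}

Solving Eq.~\eqref{eq:dev} for the unknown $R_\theta(Q)$ gives the main result.

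\begin{thm}
\label{thm:main}
There is an absolute constant $c_1$ with the following property. Let $K\ge2$, let $\bP$ be any mislabeling matrix, and let $\bW$ be admissible. With probability at least $1-\epsilon$, for all $Q$ and all $\theta\in\Theta$,
\begin{equation}
\label{eq:main}
R(B_Q)\le L+c_1\Big(\sqrt{\Lambda\,\omega(L)}+\sqrt{\tau L}+\omega(\Lambda)+\tau\Big),
\end{equation}
where
\[
L:=\Big[\Ch_\theta(Q)+\sigma\sqrt{2\ln(2/\epsilon)/u}\Big]_+.
\]
Conditionally on $\x_1,\dots,\x_u$, the same statement holds for $R_{\mathcal U}(B_Q)$.
\end{thm}
\begin{proof}
Let $r=R_\theta(Q)$, in the inductive or the conditional sense. It is at least the error to be bounded. Propositions~\ref{prop:valid} and~\ref{prop:dev} give
\begin{equation}
\label{eq:implicit}
r\le L+c_0\Delta(r).
\end{equation}
Put $b=\omega(\Lambda)+\tau$. Considering $s\le\Lambda$ and $s\ge\Lambda$ separately shows that $\Lambda\omega(s)\le(s+\Lambda)\omega(\Lambda)$ for all $s\ge0$. Hence $\Delta(s)\le2\sqrt{sb}+2b$, and Eq.~\eqref{eq:implicit} implies $r\lesssim L+b$. The function $\Delta$ is increasing and subadditive, so $\Delta(r)\lesssim\Delta(L)+\Delta(b)$. Finally, $\Delta(b)\le4b\le4\Delta(L)$. Substituting in Eq.~\eqref{eq:implicit} proves the claim.
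\end{proof}

With $\bW=\bW^\circ$ and $\theta$ as in Theorem~\ref{thm:dom}, the term $\Ch_\theta(Q)$ is at most the empirical CBIL. For $L,\Lambda,\tau\le1$, the remainder is always $O(\sqrt\Lambda+\sqrt\tau)$, and it decreases to $O(\Lambda\ln(e/\Lambda)+\tau)$ as $L$ goes to zero. The proof does not treat the margin as linear in $Q$, which it is not for $K\ge3$.

The transductive bound of \citet{FDA21} is a sum over pairs of classes and requires the probabilities $P(Y=c\mid\X=\x_i)$. The transductive form of Theorem~\ref{thm:main} requires instead the imperfect labels and their mislabeling model.

The theorem is also new in the absence of noise.

\begin{cor}
\label{cor:clean}
Suppose that $\hat Y=Y$, set $\kappa=1$, and let $L_\theta$ be the fraction of examples with $M_Q(\x_i,y_i)<\theta$. There is an absolute constant $c_2$ such that, for any $K$, with probability at least $1-\epsilon$, for all $Q$ and all $\theta\in(0,1]$,
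\[
R(B_Q)\le L_\theta+c_2\Delta(L_\theta).
\]
\end{cor}
\begin{proof}
Take $\bW=\bI$, so that $\sigma=0$. Apply Theorem~\ref{thm:main} with $\theta'\in\Theta\cap(\theta/2,\theta]$. Then $\Ch_{\theta'}(Q)\le L_\theta$, and $\Lambda$ grows by a factor of at most $4$.
\end{proof}

For a uniform prior on a finite set, $\KL(Q)\le\ln|\mathcal H|$. With $K=2$, the corollary then gives Theorem~1 of \citet{LS25}.

\subsection{Estimation of the Mislabeling Matrix}

Suppose now that $\bP$ is unknown, and that we observe an even number $l$ of independent copies of $(Y,\hat Y)$, independent of $z_1,\dots,z_u$. On the first half, we form the matrix $\hat\bP$ whose column $\hat{\mathbf p}_c$ is the empirical law of $\hat Y$ in class $c$. If the class is absent, any probability vector may be used. Still using only the first half, we choose $\bW$ such that
\begin{equation}
\label{eq:plug}
\bW\hat\bP\preceq\bI\quad\text{and}\quad(\bW\hat\bP)_{c,c}=1\text{ for all }c.
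\end{equation}
If no such matrix exists, no bound is claimed. Let $\rho:=\max_c\min_{a\in\mathbb R}\|(w_{c,j}-a)_j\|_2$. One choice is $\hat\bP^{-1}$. Another is the plug-in version of $\bW^\circ$ with $\lambda=0$, for which $\kappa,\rho\le1/\min_c\hat\delta_c$. On the second half, we compute the average $\hat b$ of $w_{y,\hat y}-1$.

\begin{thm}
\label{thm:est}
With probability at least $1-4\epsilon$, Eq.~\eqref{eq:main} holds for all $Q$ and all $\theta\in\Theta$, with another absolute constant, when $L$ and $\tau$ are replaced by
\[
L':=\bigg[\Ch_\theta(Q)+\hat b+\kappa\sqrt{\frac{2\ln(2/\epsilon)}u}+2\kappa\sqrt{\frac{\ln(1/\epsilon)}l}\bigg]_+,\qquad
\tau':=\tau+\frac{\rho^2(K+\ln(1/\epsilon))}l.
\]
\end{thm}
\begin{proof}
Condition on the first half. Let $\mathbf V=\bW\bP$, $b=\E V_{Y,Y}-1$, $\pi_y=P(Y=y)$ and $d_y=\|\mathbf p_y-\hat{\mathbf p}_y\|_2$, where $\mathbf p_y$ is column $y$ of $\bP$. The coordinates of $\mathbf p_y-\hat{\mathbf p}_y$ sum to zero, so $|V_{c,y}-(\bW\hat\bP)_{c,y}|\le\rho d_y$. By Eqs.~\eqref{eq:plug} and~\eqref{eq:others} and the Cauchy--Schwarz inequality,
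\begin{align}
R_\theta(Q)-\C_\theta(Q)&=b+\E\Big[(1-V_{Y,Y})\Phi_Q+\sum_{c\ne Y}V_{c,Y}\,g(M_Q(\X,c)/\theta)\Big]\nonumber\\
&\le b+2\rho\,\E[d_Y\Phi_Q]\le b+2\rho\sqrt{R_\theta(Q)\textstyle\sum_y\pi_yd_y^2}.\label{eq:bias}
\end{align}
By Hoeffding's inequality, $b\le\hat b+2\kappa\sqrt{\ln(1/\epsilon)/l}$ with probability at least $1-\epsilon$. Proposition~\ref{prop:dev} does not require admissibility, so it also applies, with $\sigma\le\kappa$.

We next bound $\sum_y\pi_yd_y^2$ over the draw of the first half. Let $m=l/2$, let $m_y$ be the class counts in this half, and let $t=K\ln2+\ln(1/\epsilon)$. Given the counts, the variables $T_y=[\sqrt{m_y}\,d_y-1]_+^2$ are independent. Eq.~\eqref{eq:freq} in the appendix gives $P(T_y>a)\le e^{-a}$, hence $\E e^{T_y/2}\le2$. With probability at least $1-\epsilon$, we thus have
\[
\sum_ym_yd_y^2\le2K+2\sum_yT_y\le2K+4t.
\]
For $S\subseteq\mathcal Y$, the count $m_S=\sum_{y\in S}m_y$ is binomial and satisfies $\E e^{-m_S}\le e^{-m\pi(S)/2}$. By Markov's inequality and a union bound, with probability at least $1-\epsilon$, all $S$ satisfy $m\pi(S)/2-m_S\le t$. This means that $\sum_y[\pi_y-2m_y/m]_+\le2t/m$. Since $d_y^2\le2$,
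\[
\sum_y\pi_yd_y^2\le\frac2m\sum_ym_yd_y^2+\frac{4t}m\lesssim\frac{K+\ln(1/\epsilon)}l.
\]
On these four events, Eqs.~\eqref{eq:dev} and~\eqref{eq:bias} give Eq.~\eqref{eq:implicit} with $L'$, $\tau'$ and another absolute constant. We conclude as in Theorem~\ref{thm:main}.
\end{proof}

For given $\kappa$ and $\rho$, the number of classes enters only through $\sqrt{L'K/l}+K/l$, and the size of the rarest class does not appear.

\subsection{Tightness Guarantees}

We show that Eq.~\eqref{eq:dev} has the right dependence on the noise, the margin, the divergence, the error level and the sample size. As in the noise-free lower bound of \citet{Gro20}, the vote is made to err on the points where the sample is most misleading.

\begin{thm}
\label{thm:lower}
There is an absolute constant $G_0$ with the following property. Let $K=2$, $p_{1,2}=p_{2,1}=\eta<1/2$ and $\bW=\bP^{-1}$, where $\eta=0$ or $\eta u\ge G_0$. Let $\theta\in\Theta\setminus\{1\}$, $k\ge1$ and $\Lambda_k:=\kappa^2k/(\theta^2u)$. Let $r=1/G$ for an integer $G\ge G_0$, and assume that $r\ge\Lambda_k\ln(e/r)$. Then there are a distribution of $(\X,Y)$, a finite $\mathcal H$ and a prior such that, with probability at least $1/11$, some $Q$ satisfies $\KL(Q)\le k$, $R(B_Q)=R_\theta(Q)=\C_\theta(Q)=r$ and
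\[
R(B_Q)-\Ch_\theta(Q)\ge\frac\sigma{\sqrt u}+\frac1{30}\sqrt{\Lambda_k\,r\ln(1/r)}.
\]
\end{thm}
\begin{proof}
\emph{Construction.} Put $\delta=1-2\eta$. Then $w_{c,j}=(\I{j=c}-\eta)/\delta$, $\kappa=(1-\eta)/\delta$ and $\sigma=\sqrt{\eta(1-\eta)}/\delta$. Let $d=\lfloor k/(3\theta^2)\rfloor\ge k/(6\theta^2)$, $N=dG$ and $m=u/N$. The assumption on $r$ gives $m\ge3\ln G$.

Let $\X$ be uniform on $\{1,\dots,N\}$, let $Y=1$, and let $\mathcal H$ contain all binary classifiers on this set. For a set $A$ of points, let $Q_A$ make the values $h(x)$ independent, with $h(x)=1$ having probability $(1-\theta)/2$ on $A$ and $(1+\theta)/2$ elsewhere. Take $P_0=Q_\emptyset$. If $|A|=d$, then
\[
\KL(Q_A)=d\theta\ln\frac{1+\theta}{1-\theta}\le3d\theta^2\le k.
\]
The margin of class $1$ is $-\theta$ on $A$ and $\theta$ elsewhere, so $R(B_{Q_A})=R_\theta(Q_A)=\C_\theta(Q_A)=r$. Let $n_x^j$ count the examples with input $x$ and imperfect label $j$, and let $U=\sum_xn_x^1$. From the form of $\bW$,
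\begin{equation}
\label{eq:emp}
\Ch_\theta(Q_A)=-\frac{U-(1-\eta)u}{\delta u}+\frac1{\delta u}\sum_{x\in A}(n_x^1-n_x^2).
\end{equation}

\emph{The first term.} Let $s=\sqrt{u\eta(1-\eta)}$. The event $s\le U-(1-\eta)u\le2s$ is certain if $\eta=0$. Otherwise it has probability at least $1/8$ for large $G_0$, by the Berry--Esseen theorem, since a standard normal variable lies in $[1,2]$ with probability above $0.135$. On this event, the first term of Eq.~\eqref{eq:emp} is at most $-\sigma/\sqrt u$.

\emph{The second term.} Condition on imperfect labels in this event. The vectors $(n_x^1)_x$ and $(n_x^2)_x$ are independent and multinomial. Their coordinates have means $m_1=U/N\ge m/2$ and $m_2=m-m_1$, with $m_1-m_2\le\delta m+4s/N\le\delta m+2\sqrt m$.

Call $x$ \emph{regular} if $n_x^2\ge m_2-4\sqrt m$. By Chebyshev's inequality, each point is irregular with probability at most $1/16$. With probability at least $7/8$, there are therefore at least $N/2$ regular points. Condition on such a vector $(n_x^2)_x$.

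Let $T$ count the regular points with $n_x^1\le m_1-\sqrt{m_1\ln G/18}$. Apply Lemma~\ref{lem:known}(iii) with $a^2=\ln G/(18m_1)\le1/27$. Each regular point is counted with probability at least $G^{-1/2}$, so $\E T\ge d\sqrt G/2\ge32d$. Multinomial counts are negatively associated \citep{JP83}, so the indicators in $T$ have non-positive covariances and $\mathrm{Var}\,T\le\E T$. By Chebyshev's inequality, $T\ge d$ with probability at least $7/8$.

Let $A$ consist of $d$ of these points. For large $G_0$, each $x\in A$ satisfies
\[
n_x^1-n_x^2\le\delta m+6\sqrt m-\tfrac16\sqrt{m\ln G}\le\delta m-\tfrac1{12}\sqrt{m\ln G}.
\]
Since $dm/u=r$, the second term of Eq.~\eqref{eq:emp} is at most $r-\frac1{12}\sqrt{rd\ln G/(\delta^2u)}$. It remains to note that $d/(\delta^2u)\ge\Lambda_k/6$, that $12\sqrt6<30$, and that $\frac18(\frac78)^2>\frac1{11}$.
\end{proof}

To compare this with Eq.~\eqref{eq:dev}, put $x=r/\Lambda_k\ge\ln(e/r)$. Then $(\ln(e/r)+\ln x)^2\le4x\ln(e/r)$, that is, $\omega(\Lambda_k)^2\le4\Lambda_k\omega(r)$. Moreover, $\Lambda\le2\Lambda_k$, and $\tau\lesssim\Lambda_k$ at a fixed confidence level such as $\epsilon=1/20$. Hence $\Delta(r)\lesssim\sqrt{\Lambda_kr\ln(1/r)}$, and the whole right side of Eq.~\eqref{eq:dev} is attained up to an absolute constant. The smallest allowed $r$ has order $\omega(\Lambda_k)$, so the logarithm in the fast term is also necessary.

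\section{Conclusion and Future Work}
\label{sec:concl}

We replaced the C-bound with imperfect labels by a smaller quantity that can reach the true error, and we determined its rate of estimation up to an absolute constant. In this rate, the noise multiplies the complexity by $\kappa^2$ and adds one slow term that is free of complexity. The number of classes appears explicitly only when the mislabeling matrix has to be estimated.

Two limitations remain. Firstly, the absolute constants produced by our proofs are large. The finite-sample improvement concerns rates, and we report no experiments and claim no numerical advantage at practical sample sizes. A small constant is available without localization: for fixed $\theta$ and $k$, symmetrization, Lemma~\ref{lem:contr} and McDiarmid's inequality give, with probability at least $1-\epsilon$, for all $Q$ with $\KL(Q)\le k$,
\[
R(B_Q)\le\Ch_\theta(Q)+17\kappa\sqrt{k/(\theta^2u)}+\kappa\sqrt{2\ln(1/\epsilon)/u}.
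\]
It would be useful to combine such constants with the fast rate.

Secondly, we kept the class-conditional noise model of \citet{FDA21}, which is an idealization for pseudo-labels. Theorem~\ref{thm:main} and its proof remain valid, with $\sigma=\kappa$, for matrices $\bP^{\x}$ that depend on the input, provided that $\bW\bP^{\x}\preceq\bI$ for all $\x$. Finding such a matrix $\bW$ from data is left open.

\appendix
\section{Tools for Section~\ref{sec:pac}}

\subsection{Known Inequalities}

Below, $\xi_i$ and $\xi_{i,c}$ are independent uniform signs. We use symmetrization, the inequalities of Hoeffding, Bernstein and McDiarmid, and the change of measure $\E_Qf\le\KL(Q\|P_0)+\ln\E_{P_0}e^f$ in their textbook forms \citep{BLM13}. We also need three other published results.

\begin{lem}
\label{lem:known}
\begin{enumerate}
\item[(i)] \citep{Mau16} Let $S$ be countable, let $\vv_i:S\to\mathbb R^K$, and let $f_i$ be $\nu$-Lipschitz real functions on the ranges of the $\vv_i$. Then
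\[
\E\sup_{s\in S}\sum_i\xi_if_i(\vv_i(s))\le\sqrt2\,\nu\,\E\sup_{s\in S}\sum_{i,c}\xi_{i,c}v_{i,c}(s).
\]
\item[(ii)] \citep{KR05} Let $z_i$ be independent. Let $Z=\sup_f\sum_if_i(z_i)$, where $f=(f_i)_i$ ranges over a countable family with $\E f_i(z_i)=0$ and $|f_i|\le b$, and let $V=\sup_f\sum_i\E f_i(z_i)^2$. Then for $x>0$,
\[
P(Z\ge\E Z+x)\le\exp\Big(-\frac{x^2}{2V+4b\E Z+3bx}\Big).
\]
In particular, $Z\le2\E Z+\sqrt{2Vt}+4bt$ with probability at least $1-e^{-t}$.
\item[(iii)] \citep{KY15} Let $S$ be binomial with mean $\mu$ and success probability at most $1/2$. If $0<a\le1/2$ and $a^2\mu\ge3$, then $P(S\le(1-a)\mu)\ge e^{-9a^2\mu}$.
\end{enumerate}
\end{lem}

Let $\hat\vv$ be the vector of frequencies of $N$ independent draws from a probability vector $\vv$. Then $\E\|\hat\vv-\vv\|_2^2\le1/N$, and changing one draw moves $\hat\vv$ by at most $\sqrt2/N$. In any dimension, McDiarmid's inequality gives
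\begin{equation}
\label{eq:freq}
P\big(\sqrt N\,\|\hat\vv-\vv\|_2>1+\sqrt a\big)\le e^{-a},\qquad a\ge0.
\end{equation}

\subsection{Tools for Proposition~\ref{prop:dev}}

In this subsection the sample is fixed, $k\ge1$, and $\Q$ is a non-empty set of posteriors with $\KL(Q)\le k$. Given real functions $f_1,\dots,f_u$ on the simplex and a set $A\subseteq[u]:=\{1,\dots,u\}$, we write
\[
Z(A):=\sup_{Q\in\Q}\sum_{i\in A}\xi_if_i(\vv_Q(\x_i)).
\]
The first lemma combines vector contraction with the usual Rademacher bound for a Kullback--Leibler ball \citep{Kak08}. The number of classes disappears because each voter selects a single class.

\begin{lem}
\label{lem:contr}
If every $f_i$ is $\nu$-Lipschitz, then $\E Z(A)\le2\nu\sqrt{k|A|}$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:known}(i), $\E Z(A)\le\sqrt2\,\nu\,\E\sup_Q\E_{h\sim Q}S_h$, where $S_h=\sum_{i\in A}\xi_{i,h(\x_i)}$. For each $h$, this is a sum of $|A|$ independent signs. For $a>0$, the change of measure and Jensen's inequality give
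\[
\E\sup_Q\E_{h\sim Q}S_h\le\frac{k+\ln\E_{h\sim P_0}\E e^{aS_h}}a\le\frac ka+\frac{a|A|}2.
\]
The infimum of the right side over $a$ is $\sqrt{2k|A|}$.
\end{proof}

We would like to apply this lemma to the set of examples with a small margin, but this set depends on $Q$. The next lemma covers it by disjoint sets that are described by more and more sampled voters. Their sizes decrease faster than their description costs grow.

\begin{lem}
\label{lem:loc}
Let $s\in\mathbb R$, $\nu>0$ and $\gamma,p\in(0,1]$. Assume that
\begin{itemize}
\item each $f_i$ is $\nu$-Lipschitz, $|f_i|\le\nu\gamma$, and $f_i(\vv)=0$ whenever $M(\vv,y_i)\ge s$;
\item for each $Q\in\Q$, at most $pu$ indices satisfy $M_Q(\x_i,y_i)<s+\gamma$.
\end{itemize}
Then $\E Z([u])\lesssim\nu\sqrt{ku\,\omega(p)}$.
\end{lem}
\begin{proof}
\emph{Fixed sets.} Put $\zeta(\emptyset)=0$ and, for $A\ne\emptyset$,
\[
\zeta(A):=\frac{\big[Z(A)-2\nu\sqrt{k|A|}\big]_+^2}{4\nu^2\gamma^2|A|}.
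\]
Changing one sign changes $Z(A)$ by at most $2\nu\gamma$. Lemma~\ref{lem:contr} and McDiarmid's inequality give $P(\zeta(A)>x)\le e^{-2x}$. Therefore
\begin{equation}
\label{eq:zeta}
\E_\xi e^{\zeta(A)}\le2,\qquad Z(A)\le2\nu\sqrt{|A|}\,\big(\sqrt k+\gamma\sqrt{\zeta(A)}\big).
\end{equation}

\emph{The covering.} For integers $t\ge1$, let
\[
\gamma_t=2^{-t}\gamma,\qquad a_t=4t+\ln(1/p),\qquad N_t=\lceil128a_t/\gamma_t^2\rceil.
\]
Given a sequence of voters $h_1,h_2,\dots$, let $M_{t,i}$ be the margin at $(\x_i,y_i)$ of the uniform vote of $h_1,\dots,h_{N_t}$. Define
\[
A_t=\{i:M_{t,i}<s+\gamma_t\},\qquad J_t=A_t\setminus(A_1\cup\dots\cup A_{t-1}).
\]
The sets $J_t$ are disjoint. Each $J_t$ is a function of $h_1,\dots,h_{N_t}$, and this function depends neither on $Q$ nor on the signs.

Fix $Q\in\Q$, draw the voters independently from $Q$, and write $\E_Q$ for the expectation over this draw. Call $i$ \emph{accurate at level $t$} if $|M_{t,i}-M_Q(\x_i,y_i)|\le\gamma_t/4$. The margin is $\sqrt2$-Lipschitz, and $\sqrt2(1+\sqrt{a_t})/\sqrt{N_t}\le\gamma_t/4$. By Eq.~\eqref{eq:freq}, each index is inaccurate at level $t$ with probability at most $e^{-a_t}=pe^{-4t}$.

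An index in $J_1$ either has $M_Q(\x_i,y_i)<s+\gamma$ or is inaccurate at level $1$. For $t\ge2$, an index in $J_t$ has $M_{t-1,i}-M_{t,i}>\gamma_t$. Since $\gamma_t>\gamma_{t-1}/4+\gamma_t/4$, it is inaccurate at level $t-1$ or at level $t$. Thus
\begin{equation}
\label{eq:size}
\E_Q|J_t|\le2pu\,e^{-4(t-1)}\qquad\text{for all }t\ge1.
\end{equation}
If $f_i(\vv_Q(\x_i))\ne0$, then $M_Q(\x_i,y_i)<s$, so $i\in A_t$ at every level where $i$ is accurate. Such a level exists almost surely. Hence, for all signs and almost all sequences of voters,
\[
\sum_{i=1}^u\xi_if_i(\vv_Q(\x_i))=\sum_{t\ge1}\sum_{i\in J_t}\xi_if_i(\vv_Q(\x_i))\le\sum_{t\ge1}Z(J_t).
\]

\emph{Change of measure.} Let $\Xi_t:=\ln\E_{P_0}e^{\zeta(J_t)}\ge0$, where the voters are now drawn independently from the prior. This variable depends on the signs but not on $Q$. By Eq.~\eqref{eq:zeta} and Jensen's inequality, $\E_\xi\Xi_t\le\ln2$. The change of measure on $\mathcal H^{N_t}$ gives $\E_Q\zeta(J_t)\le N_tk+\Xi_t$. Take $\E_Q$ in the last display, and use Eqs.~\eqref{eq:zeta} and~\eqref{eq:size} with the Cauchy--Schwarz inequality:
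\[
\sum_{i=1}^u\xi_if_i(\vv_Q(\x_i))\le2\nu\sqrt{2pu}\,\sum_{t\ge1}e^{-2(t-1)}\Big(\sqrt k+\gamma\sqrt{N_tk+\Xi_t}\Big).
\]
The right side does not depend on $Q$, so it bounds $Z([u])$. We have $\gamma^2N_t\lesssim t4^t\ln(e/p)$, so averaging over the signs yields
\[
\E Z([u])\lesssim\nu\sqrt{kup\ln(e/p)}\,\sum_{t\ge1}\sqrt t\,(2/e^2)^t.
\]
The series converges, which proves the lemma.
\end{proof}

\begin{lem}
\label{lem:rad}
Let $\theta,r\in(0,1]$, and assume that $\Eh\Phi_Q\le r$ for all $Q\in\Q$. Let $|a_{i,c}|\le\kappa$ and
\[
f_i(\vv)=a_{i,y_i}\,\varphi(M(\vv,y_i)/\theta)+\sum_{c\ne y_i}a_{i,c}\,g(M(\vv,c)/\theta).
\]
Then $\E Z([u])\lesssim(\kappa/\theta)\sqrt{ku\,\omega(r)}$.
\end{lem}
\begin{proof}
Write $\varphi=\sum_{n\ge0}\varphi_n$ with $\varphi_n=\min(\varphi,8^{-n})-\min(\varphi,8^{-n-1})$. The function $\varphi_n$ takes values in $[0,8^{-n}]$, is $3\cdot4^{-n}$-Lipschitz, and vanishes on $[1-2^{-n-1},\infty)$. So the functions $a_{i,y_i}\varphi_n(M(\cdot,y_i)/\theta)$ satisfy the first assumption of Lemma~\ref{lem:loc} with
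\[
\nu=5\kappa4^{-n}/\theta,\qquad s=\theta(1-2^{-n-1}),\qquad\gamma=\theta2^{-n-2}.
\]
If $M_Q(\x_i,y_i)<s+\gamma=\theta(1-2^{-n-2})$, then $\Phi_Q(z_i)\ge8^{-n-2}$. By Markov's inequality, the second assumption holds with $p=\min(1,8^{n+2}r)$, and $\omega(p)\le8^{n+2}\omega(r)$. The contribution of $\varphi_n$ to $\E Z([u])$ is therefore
\[
\lesssim4^{-n}8^{n/2}\,\frac\kappa\theta\sqrt{ku\,\omega(r)}=2^{-n/2}\,\frac\kappa\theta\sqrt{ku\,\omega(r)},
\]
which is summable in $n$. This is the step that uses the exponent $3$ in $\varphi$.

The remaining function $\sum_{c\ne y_i}a_{i,c}\,g(M(\cdot,c)/\theta)$ has at most one non-zero term at each point. It is bounded by $\kappa$ and vanishes when $M(\cdot,y_i)\ge0$. Each term is $3\sqrt2\kappa/\theta$-Lipschitz. So is the sum, because a segment between two vectors with different winning classes contains a tie, where all terms vanish. Lemma~\ref{lem:loc} thus applies to it with the parameters used for $n=0$. Adding the contributions completes the proof.
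\end{proof}

\end{document}
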